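# Reconstruction of the Coupling Parameters in a Curie-Weiss Model from Referendum Totals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-group Curie-Weiss model describes an electorate whose groups differ in social cohesion. Existing estimators of its coupling parameters use the votes of the individual groups. We ask what can be reconstructed if only the overall margin of each vote is published. For $M$ independent groups of $N$ voters, the distribution of this margin determines all couplings up to their order. We find the minimax error for $n$ observations, up to constants, simultaneously in $n$ and $N$. If the couplings range over a compact interval below the critical value, the error is of order $\min\{1,(N^{2M-2}/n)^{1/(2M)}\}$. If the interval reaches or crosses the critical value, the term $(N^{3M-5}/n)^{1/(2M-2)}$ must be added inside the minimum. Thus a single critical group can conceal the others, and this raises the order of the required sample size exactly when $M\ge4$. The same rates hold for the relative error of the optimal weights in a two-tier voting system.

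## 1 Introduction

The Curie-Weiss model is the simplest model of a ferromagnet with a phase transition. Each of $N$ spins interacts equally with all the others, with a strength regulated by a coupling parameter $\beta$. The sum of the spins is of order $N^{1/2}$ for $\beta<1$, of order $N^{3/4}$ at $\beta=1$, and of order $N$ for $\beta>1$ (see [10]).

When the spins are read as votes, $\beta$ measures social cohesion, and an electorate with several groups has one coupling for each group [6]. These couplings determine the weights in a council which minimise the democracy deficit, the mean square deviation of the council vote from a referendum [11, 16]. Ballesteros, Mena, Siri-Jégousse, and Toth [2] analysed the maximum likelihood estimator of the couplings of non-interacting groups and the resulting estimator of the weights. Both require the voting margin of every group.

The present article asks whether the referenda themselves suffice. Suppose that the ballots are pooled before they are counted, so that each vote yields a single number. Can the couplings still be recovered, and how many referenda does this take?

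They can be recovered, and the cost is governed by two competing mechanisms. The couplings of $L$ groups at high temperature can be changed while the first $L-1$ even cumulants of their joint margin stay fixed. The next even cumulant changes by order $N$, and this has to be compared with $\sigma^{2L}$, where $\sigma^2$ is the variance of the overall margin. If all $M$ groups are at high temperature, then $\sigma^2\asymp N$, and the signal is of order $N^{1-M}$. If one group is critical, there is one parameter fewer to vary, but $\sigma^2\asymp N^{3/2}$, and the signal is of order $N^{(5-3M)/2}$. Our main task is to prove that no other arrangement is worse. This includes arrangements with coinciding couplings, with couplings which approach $1$ at different speeds, and with groups on both sides of the transition.

Work following [2] has treated large population approximations [3], samples from a subset of each group [4], and interacting groups [1]. In all of these, each observed vote can be attributed to its group. Klich [17] studies the factorisations of an exactly known counting distribution into independent parts and shows that they need not be unique. For sums of independent Bernoulli variables, the distribution can be learned from few observations [7], whereas the parameters cannot [9]. We are not aware of earlier identifiability results or estimation rates for the problem considered here.

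Our methods borrow from the theory of finite mixtures. Lower bounds by moment matching and upper bounds by counting sign changes are established tools there (see [12, 24]). The exponent $1/(2M)$ for $M$ atoms of equal mass, together with the encoding of the atoms as roots of a polynomial, appears in the work of Hundrieser, Manole, Litskevich, and Munk [14]. Those results concern mixtures with a fixed kernel, whereas we deal with convolutions whose factors live on different scales. We also use the principle that high cumulants are governed by the first Lee-Yang zero [8], and the monotonicity of that zero [5, 13]. The new ingredients are a Chebyshev property of the Curie-Weiss cumulants (Lemma 12) and a comparison of cumulants which is uniform across the phase transition (Lemmas 15 and 16).

The main results are Proposition 5 on identifiability, its quantitative version Proposition 6, and Theorem 7 on the minimax error. Section 2 introduces the model, and Section 3 defines the estimator and states the results. Sections 4 and 5 contain the proofs, and Section 6 treats the optimal weights. Standard results are collected in the Appendix.

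## 2 The Curie-Weiss Model

**Definition 1.** Let $M\ge2$, $\boldsymbol N\in\mathbb N^M$, and $\boldsymbol\beta\in[0,\infty)^M$. The *Curie-Weiss model* assigns to the votes $x_{\lambda i}\in\{-1,1\}$, $\lambda\le M$, $i\le N_\lambda$, the probability
$$Z_{\boldsymbol\beta,\boldsymbol N}^{-1}\exp\Big(\sum_{\lambda=1}^M\frac{\beta_\lambda}{2N_\lambda}\Big(\sum_{i=1}^{N_\lambda}x_{\lambda i}\Big)^2\Big).$$
The margin $S_\lambda$ of group $\lambda$ is the sum of its votes, and the *overall margin* is $\bar S:=S_1+\dots+S_M$.

Except in statement 2 of Proposition 5, all groups have the same size $N$. We write $S$ for the margin of a single group, $P_\beta$ for its distribution, and $Z_{\beta,N}$ for its partition function. The groups are independent, so $\bar S$ has the distribution
$$P_{\boldsymbol\beta}:=P_{\beta_1}*\dots*P_{\beta_M}.$$
For complex $\beta$ with $Z_{\beta,N}\ne0$, the same formula defines a complex measure $P_\beta$ of total mass $1$. For $h$ near $0$ we set
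$$\Lambda(\beta,h):=\ln\sum_sP_\beta(s)e^{hs}=\sum_{k\ge1}\ell_k(\beta)h^{2k}.$$
Thus $(2k)!\,\ell_k$ is the cumulant of order $2k$. As in [2], let $\vartheta_N(\beta):=\mathbb E_\beta S^2=2\ell_1(\beta)$. Its derivative is $\vartheta_N'=\mathbb V_\beta S^2/(2N)$.

**Notation 2.** We fix $0\le a<b<\infty$ and set
$$\Theta:=\{\boldsymbol\beta\mid a\le\beta_1\le\dots\le\beta_M\le b\}.$$
Unless stated otherwise, the constants $c,C,N_0$ and those implied by $\lesssim,\gtrsim,\asymp$ depend only on $M,a,b$. We write $\widehat P(\xi):=\sum_sP(s)e^{i\xi s}$. The Kolmogorov distance $d_{\rm Kol}$ is the supremum distance between distribution functions. It does not increase when both measures are convolved with the same probability measure. The norm of a polynomial is the largest modulus of its coefficients.

## 3 Estimation of $\boldsymbol\beta$ from the Overall Margin

### 3.1 The Minimum Distance Estimator

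We observe $n$ independent copies of $\bar S$ and apply the minimum distance method [23].

**Definition 3.** The estimator $\hat{\boldsymbol\beta}$ is a point of $\Theta$ which minimises the Kolmogorov distance between $P_{\boldsymbol\beta}$ and the empirical distribution of the sample.

A minimiser exists by compactness. We measure the error in a distance which magnifies the neighbourhood of the critical point, as this is needed for the voting weights.

**Definition 4.** For $\beta\ge0$ and $\boldsymbol\beta,\tilde{\boldsymbol\beta}\in\Theta$, let
$$\chi(\beta):=\min\{|1-\beta|^{-1},\sqrt N\},\qquad d(\boldsymbol\beta,\tilde{\boldsymbol\beta}):=\min\Big\{1,\max_\lambda\Big|\int_{\beta_\lambda}^{\tilde\beta_\lambda}\chi(\beta)\,\mathrm d\beta\Big|\Big\}.$$

Note that $\|\boldsymbol\beta-\tilde{\boldsymbol\beta}\|_\infty\lesssim d(\boldsymbol\beta,\tilde{\boldsymbol\beta})$.

### 3.2 Main Results of the Article

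**Proposition 5.**

1. If all groups have the same size $N\ge2$, the distribution of $\bar S$ determines every $\boldsymbol\beta\in[0,\infty)^M$ up to the order of its entries.
2. For arbitrary known sizes $N_\lambda\ge3$, it determines Lebesgue almost every $\boldsymbol\beta$ among all vectors in $[0,\infty)^M$, up to permutations of groups of equal size.

**Proposition 6.** Let $N\ge N_0$ and $\boldsymbol\beta,\tilde{\boldsymbol\beta}\in\Theta$. Put $d:=d(\boldsymbol\beta,\tilde{\boldsymbol\beta})$ and $\delta:=d_{\rm Kol}(P_{\boldsymbol\beta},P_{\tilde{\boldsymbol\beta}})$. Then
$$\delta\gtrsim\min\big\{d^MN^{1-M},\ d^{M-1}N^{(5-3M)/2}\big\}.$$
If $b<1$, then $\delta\gtrsim d^MN^{1-M}$. If $a>1$, then $\delta\gtrsim d^M$.

We define
$$\varepsilon_{n,N}:=\begin{cases}\min\Big\{1,\big(N^{2M-2}/n\big)^{\frac1{2M}}\Big\}&\text{if }b<1,\\[2mm]\min\Big\{1,\big(N^{2M-2}/n\big)^{\frac1{2M}}+\big(N^{3M-5}/n\big)^{\frac1{2M-2}}\Big\}&\text{if }a<1\le b.\end{cases}$$

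**Theorem 7.** The following statements hold for all $N\ge N_0$ and all $n\ge1$.

1. If $a<1$, then $\sup_{\Theta}\mathbb E\,d(\hat{\boldsymbol\beta},\boldsymbol\beta)\lesssim\varepsilon_{n,N}$.
2. If $a<1$, every estimator $\check{\boldsymbol\beta}$ based on $n$ overall margins satisfies $\sup_{\Theta}\mathbb E\|\check{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\gtrsim\varepsilon_{n,N}$.
3. If $a>1$, then $\sup_{\Theta}\mathbb E\,d(\hat{\boldsymbol\beta},\boldsymbol\beta)\lesssim n^{-1/(2M)}$.

**Corollary 8.** Let $a<1$, $N\to\infty$, and $n=n(N)$. Uniformly consistent estimation on $\Theta$ is possible if and only if $n/N^\gamma\to\infty$, where
$$\gamma=2M-2\quad\text{if }b<1,\qquad\gamma=\max\{2M-2,\,3M-5\}\quad\text{if }b\ge1.$$

For $b\ge1$ and $M=2,3,4,5,6$, the exponents are $2,4,7,10,13$. For $M\ge4$, the second term in $\varepsilon_{n,N}$ dominates in the range $N^{3M-5}\le n\le N^{(M-2)(M+1)}$, and the first term dominates afterwards. By comparison, when the group margins are observed, the asymptotic variance $4N^2/\mathbb V_\beta S^2$ found in [2] converges to $2(1-\beta)^2$ for $\beta<1$, so a large population carries no penalty. Statement 3 shows that it carries none here either if all groups are known to be at low temperature.

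We do not claim that statement 3 is sharp in $N$, and we do not determine the rates for groups of unequal sizes.

## 4 Proof of Propositions 5 and 6

*Proof of Proposition 5.* 1. By Theorem 20, the smallest positive zero of $\widehat P_{\boldsymbol\beta}=\prod_\lambda\widehat P_{\beta_\lambda}$ determines the largest coupling. We divide by the corresponding factor and repeat.

2. Put $q_\lambda:=e^{-2\beta_\lambda/N_\lambda}$. The distribution of $\bar S$ determines the monic polynomial $\prod_\lambda H_{N_\lambda}(z;q_\lambda)$, where
$$H_N(z;q):=\sum_{k=0}^N\binom Nkq^{k(N-k)}z^k.$$
Up to signs, these are the unitary Hermite polynomials of [15]. For almost every $\boldsymbol\beta$, the $q_\lambda$ are algebraically independent over $\mathbb Q$. The algebraic closures $\mathbb F_\lambda$ of $\mathbb Q(q_\lambda)$ in $\mathbb C$ are then distinct.

Each factor has a transcendental coefficient and hence a transcendental root. If $z$ is a transcendental root of some $H_N(\cdot\,;q)$, then $\mathbb Q(z)$ and $\mathbb Q(q)$ have the same algebraic closure. So if $\tilde{\boldsymbol\beta}$ gives the same product, its $M$ fields are a permutation of the $\mathbb F_\lambda$. Corresponding factors have the same transcendental roots, with the same multiplicities.

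For transcendental $q$, an algebraic root of $H_N(\cdot\,;q)$ is a root, of at least the same multiplicity, for every value of $q$. The values $q=1$ and $q=0$ show that it can only be a simple root at $-1$, with $N$ odd. Hence corresponding factors either coincide, which is the claim, or satisfy $H_{2k+1}(z;r)=(1+z)H_{2k}(z;q)$ with $k\ge2$ and $q$ transcendental. In the latter case the coefficients of $z$ and $z^2$ give
$$(2k+1)r^{2k}=1+2kq^{2k-1},\qquad(2k+1)r^{4k-2}=2q^{2k-1}+(2k-1)q^{4k-4}.$$
Raising these equations to the powers $2k-1$ and $k$ eliminates $r$. The result is a polynomial equation for $q$ with rational coefficients which fails at $q=0$. This contradicts the transcendence of $q$. ∎

Some restriction on the sizes is necessary. Since $H_3(z;r)=(1+z)H_2(z;(3r^2-1)/2)$, weakly coupled groups of sizes $2$ and $3$ can exchange their quadratic factors.

### 4.1 The Cumulants of a Single Group

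We attach two scales to each coupling:
$$(\zeta(\beta),\omega(\beta)):=\begin{cases}\big(\chi(\beta)^3,\ N/\chi(\beta)^2\big)&\text{if }\beta\le1,\\ \big(N^2/\chi(\beta),\ 1\big)&\text{if }\beta\ge1.\end{cases}$$
The function $\zeta$ is non-decreasing, $\omega\ge1$, and
$$\omega\zeta=\max\{N\zeta^{1/3},\zeta\}.\tag{1}$$

**Definition 9.** Along a sequence $N\to\infty$, a *frame* consists of numbers $\chi_*,\zeta_*,\omega_*$ depending on $N$ and an interval $I$, of one of the following types.

| type | $\chi_*$ | $\zeta_*$ | $\omega_*$ | $I$ |
|---|---|---|---|---|
| high | $1$ | $1$ | $N$ | $[-1,0)$ |
| intermediate | $\chi_*\to\infty$, $\chi_*=o(\sqrt N)$ | $\chi_*^3$ | $N/\chi_*^2$ | $(-\infty,0)$ |
| critical | $\sqrt N$ | $N^{3/2}$ | $1$ | $\mathbb R$ |
| low | $1$, or as in the intermediate type | $N^2/\chi_*$ | $1$ | $(0,\infty)$ |

The *coordinate* of a coupling $\beta$ in the frame is $y:=\chi_*(\beta-1)$.

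Every bounded sequence of couplings has a subsequence with $\zeta(\beta)\asymp\zeta_*$ for some frame. Whenever this relation holds, the coordinate stays in a compact subset of $I$, and we have $\chi(\beta)\asymp\chi_*$ and $\omega(\beta)\asymp\omega_*$.

**Lemma 10.** Fix a frame and a compact set $I_0\subset I$. On a complex neighbourhood of $I_0\times\{0\}$, the functions
$$f_N(y,z):=\omega_*^{-1}\Lambda\big(1+y/\chi_*,\,z/\sqrt{\zeta_*}\big)$$
are holomorphic for large $N$ and converge uniformly to a function $f(y,z)=\sum_{k\ge1}c_k(y)z^{2k}$. On $I$ we have $c_1>0$, and the limit is described as follows.

1. High type: $\partial_yf=m^2/2$, where $m$ is the solution near $0$ of $m=\tanh((1+y)m+z)$.
2. Intermediate type: $c_k(y)$ is a non-zero multiple of $|y|^{2-3k}$.
3. Critical type: $e^{f(y,i\xi)}=F(y,\xi)/F(y,0)$, where $F(y,\xi):=\int_{\mathbb R}e^{i\xi u+yu^2/2-u^4/12}\,\mathrm du$. Here $e^{f_N}$ converges locally uniformly in $z\in\mathbb C$.
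4. Low type: $f(y,z)=\ln\cosh(\mu(y)z)$, where $\mu>0$ and $\mu'>0$.

*Proof.* Gaussian integration gives
$$\frac{Z_{\beta,N}}{2^N}e^{\Lambda(\beta,h)}=\sqrt{\frac N{2\pi}}\int_{\mathbb R}e^{-Nu^2/2}\cosh^N(\sqrt\beta u+h)\,\mathrm du=\sqrt{\frac N{2\pi\beta}}\int_{\mathbb R}e^{-Nv^2/(2\beta)}\cosh^N(v+h)\,\mathrm dv,\tag{2}$$
where the second form requires $\operatorname{Re}\beta>0$.

In the high frame we apply Lemma 21 to the first integral at $u_0=0$, with parameters $(\sqrt\beta,z)$. The rest of the real line contributes an exponentially smaller amount, because $|\cosh w|\le e^{|w|^2/2}$ and $|\beta|<1$. The critical point is $\sqrt\beta\,m$, so $f=\ln\cosh(\beta m+z)-\beta m^2/2$. This gives $\partial_yf=m^2/2$ and $\partial_zf=m$. We also obtain
$$2^{-N}Z_{\beta,N}\to(1-\beta)^{-1/2},\tag{3}$$
uniformly on a complex neighbourhood of each point of $[0,1)$.

For the other frames put $\Omega:=N/\chi_*^2$, $W(v):=v^2/2-\ln\cosh v$, and
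$$V_N(u,y,z):=\chi_*^2\,W(u/\sqrt{\chi_*})-(uz+yu^2/2)/\beta.$$
We substitute $v+h=u/\sqrt{\chi_*}$ in (2) and move the contour back to the real line. This yields
$$\exp\Lambda(\beta,z\chi_*^{-3/2})=e^{-\Omega z^2/(2\beta\chi_*)}\,\frac{\int e^{-\Omega V_N(u,y,z)}\,\mathrm du}{\int e^{-\Omega V_N(u,y,0)}\,\mathrm du}.\tag{4}$$
If $\chi_*\to\infty$, then $V_N\to u^4/12-yu^2/2-uz$ locally uniformly in all three complex variables. Moreover, $\chi_*^2W(u/\sqrt{\chi_*})\ge c\min\{u^4,\chi_*u^2\}$ for real $u$. If $\chi_*=1$, then $V_N(u,y,0)=u^2/(2\beta)-\ln\cosh u$. In both cases $\operatorname{Re}V_N\ge cu^2$ for large real $|u|$, uniformly for large $N$ and parameters near a real point. Hence, if $\Omega\to\infty$, only neighbourhoods of the global minima contribute.

In the critical frame $\Omega=1$, and dominated convergence gives statement 3.

In the intermediate frame $\Omega=\omega_*\to\infty$, and for $z=0$ the only minimum is the non-degenerate one at $0$. By Lemma 21, $f$ is minus the critical value of the limit of $V_N$. Thus $u=\partial_zf$ solves $|y|u+u^3/3=z$, and Lagrange inversion gives
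$$\partial_zf=\sum_{j\ge0}\frac{(-1)^j}{3^j(2j+1)}\binom{3j}j|y|^{-3j-1}z^{2j+1}.$$

In the low frame we have to replace $z$ by $z/\Omega$ in (4). The prefactor then tends to $1$, and the numerator becomes $2\int_0^\infty e^{-\Omega V_N(u,y,0)}\cosh(uz/\beta)\,\mathrm du$. The limiting potential has a unique minimum on $[0,\infty)$, which is positive and non-degenerate. Lemma 21 gives statement 4 with $\mu(y)=\sqrt{3y}$ if $\chi_*\to\infty$. If $\chi_*=1$, then $\mu$ is given by $\operatorname{artanh}(\mu)/\mu=1+y$. ∎

**Corollary 11.** For large $N$, uniformly in $k$ and in $\beta\in[0,b+1]$,
$$|\ell_k|\le C^k\omega\zeta^k,\qquad\vartheta_N\asymp\omega\zeta,\qquad\mathbb V_\beta S^2\lesssim N\chi\vartheta_N,\qquad\mathbb V_\beta|S|\lesssim N\chi.$$

*Proof.* If one of the first three statements failed, it would fail along a sequence of couplings lying in a frame. Lemma 10 and Cauchy's estimates in $z$ and $y$ exclude this. Finally, $\mathbb V|S|\le\mathbb E(|S|-\sqrt{\vartheta_N})^2\le\mathbb VS^2/\vartheta_N$. ∎

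The next two lemmas show that the limiting cumulants distinguish configurations within one frame.

**Lemma 12.** In an intermediate or low frame, every non-trivial real linear combination of $L$ consecutive functions $c_k'$ has at most $L-1$ zeros in $I$, counted with multiplicity. In the high frame, the same holds for $c_1',\dots,c_L'$.

*Proof.* In the first two cases, $c_k'$ is a non-zero multiple of $|y|^{1-3k}$ or of $\mu'\mu^{2k-1}$, so Descartes' rule of signs applies.

For the high frame, write $\beta=1+y$ and define $t_j(p)$ by
$$\frac{\tan^pz}{p!}=\sum_{j\ge0}t_j(p)\frac{z^{p+2j}}{(p+2j)!}.$$
Then $t_0=1$, and differentiation gives
$$t_j(p)-t_j(p-1)=p(p+1)\,t_{j-1}(p+1),\qquad j\ge1.\tag{5}$$
In particular, $t_j$ is a polynomial in $p$. Lagrange's formula for $v=z+\beta\tanh v$, with $m=\tanh v$, reads
$$\frac{m^2}2=\sum_{p\ge2}\frac{\beta^{p-2}}{p\,(p-2)!}\,\partial_z^{p-2}\tanh^pz.$$
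Comparing coefficients, we find
$$c_k'=\frac{(-1)^{k-1}}{(2k)!}\sum_{p\ge2}(p-1)\,t_{k-1}(p)\,\beta^{p-2}.\tag{6}$$
This holds for small $\beta$, and hence on $[0,1)$ by analyticity.

Let $g=\sum_{j<L}\gamma_jt_j$ with real $\gamma_j$, not all zero. We claim that there are no integers $2\le p_0<\dots<p_L$ with $(-1)^ig(p_i)\ge0$ for all $i$. This is clear if $\gamma_j=0$ for all $j\ge1$, and in particular for $L=1$. Otherwise, suppose such integers exist. Then each interval $(p_{i-1},p_i]$ contains an integer $p$ with $(-1)^i(g(p)-g(p-1))\ge0$. By (5), the combination $-\sum_{j\ge1}\gamma_jt_{j-1}$ violates the claim for $L-1$. The claim follows by induction.

Consequently, if the sequence $g(2),g(3),\dots$ starts with $n_0$ zeros and has $n_1$ sign changes, then $n_0+n_1\le L-1$. The series $\sum_p(p-1)g(p)\beta^{p-2}$ vanishes to order $n_0$ at $0$. By Theorem 22 it has at most $n_1$ zeros in $(0,1)$. In view of (6), this proves the lemma. ∎

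**Lemma 13.** In the critical frame, no non-trivial finite linear combination of the functions $z\mapsto\partial_y^rf(y,z)$, with $y\in\mathbb R$ and $r\ge0$, is a polynomial.

*Proof.* Primes on $F$ denote derivatives in $\xi$. Integration by parts and differentiation under the integral give
$$F'''=3\xi F-3yF',\qquad\partial_yF=-F''/2.$$
The function $F(y,\cdot)$ is even, non-constant, and entire of order less than $2$, so it has zeros. They are real by Theorem 20, Lemma 10, and Hurwitz's theorem. Let $\theta(y)$ be the smallest positive zero. It is the limit of $N^{3/4}\theta_N(1+y/\sqrt N)$, with $\theta_N$ from Theorem 20, and is therefore non-increasing in $y$.

The differential equation implies $(FF''-F'^2/2+3yF^2/2)'=3\xi F^2$. Since $F(y,\cdot)$ is a Schwartz function, we obtain
$$F'(y,\theta)^2=6\int_\theta^\infty\xi F^2\,\mathrm d\xi>0.$$
So the zero is simple, and $\theta$ is analytic in $y$.

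Suppose that $\mathrm d\theta/\mathrm dy=0$ at some point. Then $F=F''=0$ at $(y,\theta(y))$, and so $F''''=3\theta F'$ there. Differentiating $F(y,\theta(y))=0$ twice gives $\mathrm d^2\theta/\mathrm dy^2=-F''''/(4F')=-3\theta/4<0$. This contradicts monotonicity. Hence $\mathrm d\theta/\mathrm dy<0$ everywhere.

Given a combination, let $y_1$ be the largest point which occurs in it, and let $r$ be the highest derivative at that point. The combination continues analytically along $z=i\xi$, $0\le\xi<\theta(y_1)$. Near the end of this segment, $f(y,i\xi)$ is $\ln(\theta(y)-\xi)$ plus an analytic function. So $\partial_y^rf(y_1,i\xi)$ has a pole of exact order $r$, or a logarithmic singularity if $r=0$. No other term can cancel it. ∎

### 4.2 Groups on Different Scales

To prove Proposition 6, we consider an arbitrary sequence $N\to\infty$ with pairs $\boldsymbol\beta\ne\tilde{\boldsymbol\beta}$ in $\Theta$. It suffices to establish the bounds along a subsequence, with constants depending on that subsequence. For the rest of this section we pass to subsequences without comment.

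The numbers $\zeta(\max\{\beta_\lambda,\tilde\beta_\lambda\})$ are non-decreasing in $\lambda$. We split the indices into consecutive *blocks* on which these numbers are comparable. Block $j$ has $L_j$ elements and a frame $(\chi_j,\zeta_j,\omega_j,I_j)$, and $\zeta_j/\zeta_{j+1}\to0$. The types occur in the order of the table, and there is at most one high and one critical block.

Each coupling in block $j$ either has a coordinate converging in $I_j$ or satisfies $\zeta(\beta)/\zeta_j\to0$. In the second case, which cannot occur in the high block, we declare its limit to be the left endpoint of $I_j$, and we put $c_k:=0$ there. By (1), Lemma 10, and Corollary 11, in both cases $\ell_k(\beta)/(\omega_j\zeta_j^k)$ tends to the value of $c_k$ at the limit.

If the limits of $\boldsymbol\beta$ and $\tilde{\boldsymbol\beta}$ differ on block $j$, we put $\eta_j:=1$. Otherwise all the limits lie in $I_j$, and we put
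$$\eta_j:=\|p-\tilde p\|,\qquad p(y):=\prod_{\lambda\in\text{block }j}(y-y_\lambda),\qquad\tilde p(y):=\prod_{\lambda\in\text{block }j}(y-\tilde y_\lambda),$$
where $y_\lambda,\tilde y_\lambda$ are the coordinates. We may assume that each $\eta_j$ is either always zero or always positive.

Let block $j_0$ contain an index at which the maximum in Definition 4 is attained. By Theorem 22,
$$\eta_{j_0}\gtrsim d^{L_{j_0}}.\tag{7}$$

**Lemma 14.** If $\eta_j>0$, then
$$\sum_{\lambda\in\text{block }j}\big(\ell_k(\beta_\lambda)-\ell_k(\tilde\beta_\lambda)\big)=\eta_j\omega_j\zeta_j^k\,\alpha_{jk}^{(N)},$$
where $|\alpha_{jk}^{(N)}|\le C^k$ and $\alpha_{jk}^{(N)}\to\alpha_{jk}$. The limit $\alpha_{jk}$ is non-zero

1. for some $k\le L_j$ if the block is high,
2. for some $k$ among any $L_j$ consecutive positive integers if it is intermediate or low,
3. for infinitely many $k$ if it is critical.

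*Proof.* Write $L=L_j$. Suppose first that the limits $y_\lambda^\infty$ and $\tilde y_\lambda^\infty$ differ for some $\lambda$. The bound follows from Corollary 11, and
$$\alpha_{jk}=\sum_\lambda\big(c_k(y_\lambda^\infty)-c_k(\tilde y_\lambda^\infty)\big).$$
Lemma 13 gives statement 3. In the other frames, $\alpha_{jk}=\int_{I_j}D\,c_k'$ with
$$D(y):=\#\{\lambda\mid y_\lambda^\infty>y\}-\#\{\lambda\mid\tilde y_\lambda^\infty>y\}.$$
This non-zero step function is built from $2L$ unit jumps, and each excursion from zero uses at least two of them. So it has $r\le L-1$ sign changes. Among the first $r+1$ of the given functions $c_k'$, choose a non-trivial combination which vanishes at $r$ points separating the signs of $D$. By Lemma 12, it changes sign at these points and has no other zeros. Its integral against $D$ is therefore non-zero.

Now suppose that the limits agree. Let $p_\infty$ be the common limit of $p$ and $\tilde p$, with distinct roots $u_i$ of multiplicities $n_i$. We may assume $(p-\tilde p)/\eta_j\to q$, where $q\ne0$ and $\deg q<L$. Integrating over small circles around the $u_i$, we get
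$$\frac1{\eta_j}\sum_\lambda\big(f_N(y_\lambda,z)-f_N(\tilde y_\lambda,z)\big)=\frac{-1}{2\pi i\,\eta_j}\oint\partial_yf_N\,\ln\frac p{\tilde p}\,\mathrm dy\ \longrightarrow\ \frac{-1}{2\pi i}\oint\partial_yf\,\frac q{p_\infty}\,\mathrm dy,$$
uniformly for $z$ in a disc. This gives the bound and the convergence. By partial fractions, the limit is a non-trivial combination of the $L$ functions $\partial_y^rf(u_i,z)$, $1\le r\le n_i$. Lemma 13 again gives statement 3. In the other frames, the $L\times L$ matrix with entries $c_k^{(r)}(u_i)$ is invertible by Lemma 12. ∎

Let $J$ be a block such that all later blocks, if there are any, are low. Let $B$ and $\tilde B$ be the distributions of the joint margin of the blocks $j\le J$ under $\boldsymbol\beta$ and $\tilde{\boldsymbol\beta}$. Let $A$ be the distribution of the joint margin of the blocks $j>J$ under $\boldsymbol\beta$. We define
$$\delta_J:=d_{\rm Kol}(A*B,A*\tilde B),\qquad\sigma^2:=\max\Big\{\omega_J\zeta_J,\ \max_{j>J}N\chi_j\Big\}.$$
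For the last block, $\delta_J=\delta$.

Each block will be detected by its own range of cumulants. Choose consecutive intervals of integers $\mathcal K_1,\dots,\mathcal K_J$, starting at $1$, with $|\mathcal K_j|=L_j$. For a critical block we lengthen the interval if necessary. By Lemma 14, we can thereby arrange that $\mathcal K_j$ contains some $k$ with $\alpha_{jk}\ne0$ whenever $\eta_j>0$. Put $K:=\max\mathcal K_J$ and $r_1:=1$, and let $r_k:=\zeta_jr_{k-1}$ for $k\in\mathcal K_j$, $k\ge2$. Finally, set
$$T_j:=\eta_j\omega_j\max_{k\le K}\frac{\zeta_j^k}{r_k},\qquad T:=\max_{j\le J}T_j.$$
The quotient $\zeta_j^k/r_k$ increases up to $\mathcal K_j$, is constant on $\mathcal K_j$, and decreases afterwards. Thus its maximum is attained at every $k\in\mathcal K_j$.

**Lemma 15.** We have $\delta_J\gtrsim Tr_K\sigma^{-2K}$.

*Proof.* Assume $T>0$. Let $e_k:=\sum_{j\le J}\eta_j\omega_j\zeta_j^k\alpha_{jk}^{(N)}$, omitting blocks with $\eta_j=0$. Let $j$ be the last block for which $T_j/T$ has a positive limit, and take $k\in\mathcal K_j$ with $\alpha_{jk}\ne0$. Later blocks contribute $o(T)$ to $e_k/r_k$ by the choice of $j$. An earlier block $i$ contributes $O(T_i\zeta_i/\zeta_j)=o(T)$. Hence $|e_k|\gtrsim Tr_k$.

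As $\sigma^2\ge\zeta_J$, the sequence $r_k\sigma^{-2k}$ is non-increasing. Therefore
$$\Delta:=\max_{k\le K}|e_k|\sigma^{-2k}\gtrsim Tr_K\sigma^{-2K}.$$
It remains to show $\delta_J\gtrsim\Delta$.

For $k>K$ we have $|e_k|\lesssim C^kTr_K\sigma^{2(k-K)}$. So $|e_k|\sigma^{-2k}\lesssim C^k\Delta$ for all $k$. It follows that
$$G_N(\xi):=\frac{\ln\widehat B(\xi/\sigma)-\ln\widehat{\tilde B}(\xi/\sigma)}\Delta=\frac1\Delta\sum_k(-1)^ke_k\sigma^{-2k}\xi^{2k}$$
converges uniformly on some interval $[-c,c]$ to a real analytic function $G\not\equiv0$.

The variances of $B$ and $\tilde B$ are $O(\sigma^2)$. For small $c$, both characteristic functions in the last display therefore lie in $[1/2,1]$. By the mean value theorem, their difference is $\Delta G_N$ times a factor in $[1/2,1]$. Let $\psi\ge0$ be smooth, supported in $[-c,c]$, and positive at $0$. Then
$$\int\big(\widehat A^{\,2}(\widehat B-\widehat{\tilde B})\big)(\xi/\sigma)\,G\psi\,\mathrm d\xi\ \ge\ \frac\Delta2\int\widehat A(\xi/\sigma)^2G^2\psi\,\mathrm d\xi-o(\Delta).\tag{8}$$
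The left hand side is the integral of $g(\cdot/\sigma)$ against $A*A*(B-\tilde B)$, where $g$ is the Fourier transform of $G\psi$. Integration by parts bounds it by $\|g'\|_{L^1}\delta_J$.

We finally show that the integral on the right of (8) has a positive limit. The function $\widehat A(\cdot/\sigma)^2$ is the characteristic function of $(Y-Y')/\sigma$, where $Y,Y'$ are independent with distribution $A$. Write each group margin in $Y$ and $Y'$ as its modulus times an independent fair sign. With probability at least $2^{-M}$, all corresponding signs agree. On this event $(Y-Y')/\sigma$ has a bounded second moment, by the last bound of Corollary 11.

The distributions of $(Y-Y')/\sigma$ thus converge vaguely to a non-zero measure $\nu$. So $\widehat A(\cdot/\sigma)^2\to\widehat\nu$ when tested against smooth functions of compact support. In particular $\widehat\nu\ge0$. Since $\widehat\nu$ is continuous and positive at $0$, and $G$ has isolated zeros, we have $\int\widehat\nu\,G^2\psi>0$. ∎

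Low blocks can be removed one at a time, at a controlled cost.

**Lemma 16.** If block $J$ is low, then $\delta_J\gtrsim\eta_J$. If also $J\ge2$, then $\delta_{J-1}\lesssim(\sqrt N/\chi_J)^{L_J}\delta_J$.

*Proof.* Here $\sigma^2=\zeta_J$ and $T\ge\eta_J\zeta_J^K/r_K$, so Lemma 15 gives the first claim.

Let $Q,\tilde Q$ be the distributions of the margin of block $J$ under the two parameter vectors. The triangle inequality gives $\delta_{J-1}\le\delta_J+\|Q-\tilde Q\|_{\ell^1}$. Put $L=L_J$ and $\rho:=c\chi_J/\sqrt N$ with $c$ small. It suffices to prove
$$\|Q-\tilde Q\|_{\ell^1}\lesssim\eta_J\rho^{-L}.\tag{9}$$
This is trivial unless $0<\eta_J<c'\rho^L$, with $c'$ small. In that case consider the polynomials $p+t(\tilde p-p)$ for complex $|t|\le c'\rho^L/\eta_J$. Their roots $y$ are bounded and satisfy $|p(y)|\le\rho^L$. So each root lies within $\rho$ of a root of $p$.

The corresponding couplings satisfy $1\le\operatorname{Re}\beta\le b+1$ and $|\operatorname{Im}\beta|\le c/\sqrt N$. By Corollary 11, $\mathbb V_{\operatorname{Re}\beta}S^2\lesssim N^3$. The inequality $|\mathbb Ee^{iY}|\ge1-\mathbb VY/2$ now gives
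$$\|P_\beta\|_{\ell^1}=\big|\mathbb E_{\operatorname{Re}\beta}\exp\big(i\operatorname{Im}\beta\;S^2/(2N)\big)\big|^{-1}\le2.$$
The convolution of these $L$ measures is symmetric in the roots and hence holomorphic in $t$. Its norm is at most $2^L$, and it equals $Q$ at $t=0$ and $\tilde Q$ at $t=1$. The Schwarz lemma gives (9). ∎

*Proof of Proposition 6.* Iterating Lemma 16, we obtain
$$\delta\gtrsim\delta_J\prod_{j>J}\big(\chi_j/\sqrt N\big)^{L_j}\tag{10}$$
whenever all blocks after $J$ are low.

If $a>1$, there is a single block, which is low. Then (7) and Lemma 16 give $\delta\gtrsim d^M$. More generally, if block $j_0$ is low, (10) with $J=j_0$ gives $\delta\gtrsim d^MN^{(1-M)/2}$, which suffices.

Otherwise, let $J\ge j_0$ be the last block which is not low. Put $H:=L_1+\dots+L_J$, and let $\bar\chi\in[1,\sqrt N]$ be the maximum of $\chi_j$ over all blocks. Then $\sigma^2=N\bar\chi$ and $T\ge\eta_{j_0}N\chi_{j_0}$. We also have $r_K\sigma^{-2K}=r_H\sigma^{-2H}$, because $K>H$ is possible only if block $J$ is critical, and then $\zeta_J=\sigma^2$. Lemma 15 and (7) yield
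$$\delta_J\gtrsim d^{L_{j_0}}N^{1-H}\,\chi_{j_0}\,r_H\,\bar\chi^{-H}.$$
There are three cases.

1. There is only one block, as always happens for $b<1$. Then $r_M=\bar\chi^{3M-3}$, so $\delta\gtrsim d^MN^{1-M}$.
2. There are several blocks, none of them low. Then $H=M$, $L_{j_0}\le M-1$, and $r_M\ge\zeta_J=\bar\chi^3$. Thus $\delta\gtrsim d^{M-1}N^{1-M}\bar\chi^{3-M}$. This is at least $d^MN^{1-M}$ if $M=2$, and at least $d^{M-1}N^{(5-3M)/2}$ if $M\ge3$.
3. There is a low block, so that $H\le M-1$. We have $\chi_{j_0}r_H\ge\chi_J$, since $j_0=J$ if $H=1$ and $r_H\ge\zeta_J$ otherwise. The product in (10) is at least $N^{(H-M)/2}\max_{j>J}\chi_j$. As $\chi_J\max_{j>J}\chi_j\ge\bar\chi$, we conclude that
$$\delta\gtrsim d^{M-1}N^{1-H+(H-M)/2}\,\bar\chi^{1-H}\ge d^{M-1}N^{(3-M-2H)/2}\ge d^{M-1}N^{(5-3M)/2}.\qquad∎$$

## 5 Proof of Theorem 7

We first construct the pairs of parameters needed for the lower bound. Fix $\beta_0\in(a,\min\{b,1\})$ and $L\in\{M-1,M\}$. To a monic polynomial $p(u)$ close to $u^L$, with roots $u_\lambda$, we attach the couplings $\beta_0+u_\lambda$ and the vector
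$$\Psi_N(p):=\Big(\frac1N\sum_{\lambda=1}^L\ell_k(\beta_0+u_\lambda)\Big)_{k=1,\dots,L}.$$

**Lemma 17.** There is $t_0>0$ such that the following holds for all large $N$ and all $0<\varepsilon\le t_0$. Let $p_0(u):=\prod_{\lambda=1}^L(u-\lambda\varepsilon)$. Then there are monic polynomials $p_t$, holomorphic in $|t|\le t_0$, with $\|p_t-p_0\|\lesssim|t|$ and
$$\Psi_N(p_t)=\Psi_N(p_0)+(0,\dots,0,t).$$
For $t=c\varepsilon^L$, the roots of $p_t$ are real and lie in $(0,(L+1)\varepsilon)$. The smallest of them differs from $\varepsilon$ by at least $c'\varepsilon$.

*Proof.* We use the power sums $\pi_1,\dots,\pi_L$ of the roots as coordinates for $p$. The higher power sums are polynomials in these without linear terms. By Lemma 10, the holomorphic maps $\Psi_N$ converge uniformly near the origin. The Jacobian of the limit at the origin is $(c_k^{(r)}(\beta_0-1)/r!)_{k,r\le L}$. Its leading principal minors are non-zero by Lemma 12. The inverse function theorem therefore applies on a ball independent of $N$. It provides $p_t$, which is real for real $t$.

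To first order, the constant coefficient of $p$ is $-\pi_L/L$. The last diagonal entry of the inverse Jacobian is a quotient of leading principal minors, so it is non-zero. By continuity, $|p_t(\varepsilon)|\gtrsim|t|$ for real $t$ if $t_0$ is small.

At the points $(\lambda\pm\frac12)\varepsilon$ we have $|p_0|\ge(\varepsilon/2)^L$. For $t=c\varepsilon^L$ with $c$ small, $p_t$ has the same signs there as $p_0$. So it has one root within $\varepsilon/2$ of each $\lambda\varepsilon$. The bound $|p_t(\varepsilon)|\gtrsim\varepsilon^L$ gives the last claim. ∎

Let $Q_t$ be the convolution of the measures $P_{\beta_0+u}$ over the roots $u$ of $p_t$. It is holomorphic in $t$. We add a critical group by setting $R_t:=P_1*Q_t$.

**Lemma 18.** For small $t_0$ and large $N$,
$$\Big\|\frac{Q_t}{Q_0}-1\Big\|_{L^2(Q_0)}\lesssim|t|N^{1-M}\quad\text{if }L=M,\qquad\Big\|\frac{R_t}{R_0}-1\Big\|_{L^2(R_0)}\lesssim|t|N^{(5-3M)/2}\quad\text{if }L=M-1.$$

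*Proof.* By the Schwarz lemma, it suffices to prove the bounds without the factor $|t|$, uniformly for complex $|t|\le t_0$. We fix $K:=36M$ and call a quantity *negligible* if it is $O(N^{-k})$ for every $k$.

For complex $\beta$ and real $\tilde\beta$ near $\beta_0$, (3) gives
$$\mathbb E_{\tilde\beta}|P_\beta/P_{\tilde\beta}|^4=Z_{4\operatorname{Re}\beta-3\tilde\beta,N}\,Z_{\tilde\beta,N}^3\,|Z_{\beta,N}|^{-4}\lesssim1.$$
The ratios $Q_t/Q_0$ and $R_t/R_0$ are conditional expectations of products of such independent ratios, so they are bounded in $L^4$. A set of probability $O(N^{-6M})$ therefore contributes only $O(N^{-3M})$ to the squared norms and may be discarded. In particular, we discard all points of probability less than $N^{-7M}$.

For each fixed $k$, Corollary 11 and the Cauchy-Schwarz inequality give
$$\sum_s|Q_t(s)|s^{2k}=O(N^k),\qquad\sum_sR_0(s)s^{2k}=O(N^{3k/2}).\tag{11}$$
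By Lemma 10, $\ln\widehat Q_t=O(N)$ on a fixed complex disc. Its first $L-1$ even Taylor coefficients of positive order do not depend on $t$. Hence
$$\ln\widehat Q_t(\xi)-\ln\widehat Q_0(\xi)=O(N|\xi|^{2L}).\tag{12}$$

*The case $L=M$.* All $Q_t$ have the same second moment $\sigma^2\asymp N$. Write
$$e^{\sigma^2\xi^2/2}\,\widehat Q_t(\xi)=\sum_{k\ge0}g_k(t)(i\xi)^{2k}.$$
This function is bounded on the disc $|\xi|\le N^{-1/4}$. So $g_0=1$ and $|g_k|\lesssim N^{k/2}$. By (12), $g_k(t)=g_k(0)$ for $k<M$, and $|g_k(t)-g_k(0)|\lesssim N^{1+(k-M)/2}$ for $k\ge M$. On $|\xi|\le N^{-3/8}$, truncating the series to $k<K$ causes an error $O(N^{-K/4})$.

For larger real $\xi$ we use the second integral in (2). We have $|\cosh(v+i\xi)|^2=\cosh^2v-\sin^2\xi$, $\cosh v\le e^{v^2/2}$, and $\operatorname{Re}(1/\beta)\ge1+c$. Splitting the integral at $|v|=1$ and using (3) gives $|\widehat P_\beta(\xi)|\lesssim e^{-cN\xi^2}$ for $|\xi|\le\pi/2$. This is negligible when $|\xi|\ge N^{-3/8}$.

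Fourier inversion on the lattice $MN+2\mathbb Z$ now yields, with $\tau:=s/\sigma$,
$$Q_t(s)=\frac{2e^{-\tau^2/2}}{\sqrt{2\pi}\,\sigma}\sum_{k<K}g_k(t)\sigma^{-2k}\mathrm{He}_{2k}(\tau)+O(N^{-9M}),$$
where the $\mathrm{He}_{2k}$ are the Hermite polynomials. By (11), we may discard the points with $|\tau|>N^{1/8}$. At the remaining points the sum is $1+o(1)$, and the error term is $O(N^{-2M}Q_0(s))$. Since $|g_k(t)-g_k(0)|\sigma^{-2k}\lesssim N^{1-M}$, we find
$$|Q_t(s)/Q_0(s)-1|\lesssim N^{1-M}(1+|\tau|)^{2K}.$$
The claim follows from (11).

*The case $L=M-1$.* We extend $P_1$ to complex arguments by
$$P_1(s)=\text{const}\cdot e^{s^2/(2N)}\Big/\Big[\Gamma\big(\tfrac{N+s}2+1\big)\Gamma\big(\tfrac{N-s}2+1\big)\Big].$$
For $|s|\le N/2$, Stirling's formula shows that its logarithmic derivative is
$$s/N-\operatorname{artanh}(s/N)+O(1/N)=O(|s|^3/N^3+1/N).$$
For real $s$ put $\tau:=|s|N^{-3/4}$ and $\rho:=N^{3/4}(1+\tau)^{-3}$. By (11), we may assume $\tau\le N^{1/24}$, so that $\rho\gtrsim N^{5/8}$. On the disc of radius $\rho$ around $s$, the logarithmic derivative is $O(1/\rho)$, and so $|P_1|\asymp P_1(s)$ there. In particular, $R_0(s)\gtrsim P_1(s)$.

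In $R_t(s)=\sum_vQ_t(v)P_1(s-v)$ we expand $P_1$ around $s$. By (11), the terms with $|v|>\rho/2$ are negligible, both in this sum and in the moments of $Q_t$. The odd moments vanish. By (12) on the disc $|\xi|\le N^{-1/2}$, the moments of order $2k$ of $Q_t$ and $Q_0$ agree for $k<L$ and differ by $O(N^{1-L+k})$ for $k\ge L$. Up to a negligible term, Cauchy's estimates therefore give
$$|R_t(s)-R_0(s)|\lesssim P_1(s)\Big(N^{1-L}\sum_{L\le k<K}(N/\rho^2)^k+(N/\rho^2)^K\Big).$$
Since $N/\rho^2=N^{-1/2}(1+\tau)^6\lesssim N^{-1/4}$, we obtain
$$|R_t(s)/R_0(s)-1|\lesssim N^{1-3L/2}(1+\tau)^{6L}.$$
As $1-3L/2=(5-3M)/2$, the claim follows from (11). ∎

*Proof of Theorem 7.* Let $\delta:=d_{\rm Kol}(P_{\hat{\boldsymbol\beta}},P_{\boldsymbol\beta})$. By Definition 3, $\delta$ is at most twice the distance between $P_{\boldsymbol\beta}$ and the empirical distribution. So $\mathbb E\delta\lesssim n^{-1/2}$ by Theorem 23. Proposition 6 gives
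$$d(\hat{\boldsymbol\beta},\boldsymbol\beta)\lesssim(N^{M-1}\delta)^{1/M}+(N^{(3M-5)/2}\delta)^{1/(M-1)}.$$
The second term can be omitted if $b<1$, and the whole bound can be replaced by $\delta^{1/M}$ if $a>1$. Jensen's inequality and $d\le1$ prove statements 1 and 3.

For statement 2, first take $L=M$ and
$$\varepsilon:=c''\min\{1,(N^{2M-2}/n)^{1/(2M)}\}$$
with $c''$ small. For $t=c\varepsilon^M$, the polynomials $p_0$ and $p_t$ of Lemma 17 give two points of $\Theta$ whose first coordinates differ by at least $c'\varepsilon$. By Lemma 18, $n\|Q_t/Q_0-1\|_{L^2(Q_0)}^2\le1/2$. Theorem 23 shows that every estimator has expected error $\gtrsim\varepsilon$ at one of these points.

If $b\ge1$, we repeat the argument with $L=M-1$ and
$$\varepsilon:=c''\min\{1,(N^{3M-5}/n)^{1/(2M-2)}\},$$
and we append $\beta_M=1$ to both vectors. The overall margin then has the distribution $R_0$ or $R_t$, and the second bound of Lemma 18 applies. The larger of the two lower bounds is of order $\varepsilon_{n,N}$. ∎

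The second lower bound holds even if the coupling of the critical group is known in advance.

## 6 Optimal Weights in a Two-Tier Voting System

Suppose that each group sends a representative to a council, who votes with the majority of the group and resolves a tie by a fair coin. The democracy deficit of the weights $w_1,\dots,w_M$ is $\mathbb E(\bar S-\sum_\lambda w_\lambda\operatorname{sgn}S_\lambda)^2$. It is minimised by
$$w_\lambda=w_N(\beta_\lambda),\qquad w_N(\beta):=\mathbb E_\beta|S|$$
(see [16] and [2, Section 7]). Even for groups of equal size, these weights range from order $\sqrt N$ to order $N$. We therefore measure the error of an estimator $\check{\boldsymbol w}\in(0,\infty)^M$ in relative terms:
$$\operatorname{err}(\check{\boldsymbol w},\boldsymbol w):=\min\Big\{1,\max_\lambda|\ln(\check w_\lambda/w_\lambda)|\Big\}.$$
As with the couplings, the object to be estimated is the ordered list of the weights.

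**Theorem 19.** Let $N\ge N_0$ and $n\ge1$. If $a<1$, then
$$\inf_{\check{\boldsymbol w}}\sup_\Theta\mathbb E\operatorname{err}(\check{\boldsymbol w},\boldsymbol w)\asymp\varepsilon_{n,N},$$
and this order is attained by $\hat w_\lambda:=w_N(\hat\beta_\lambda)$. If $a>1$, the same estimator has expected error $\lesssim n^{-1/(2M)}$.

*Proof.* Differentiation gives
$$(\ln w_N)'=\frac{\operatorname{Cov}(|S|,S^2)}{2Nw_N}\ge0.$$
By Corollary 11, the covariance is $O(N\chi\sqrt{\vartheta_N})$. The same corollary gives $\mathbb ES^4\lesssim\vartheta_N^2$, so $w_N\gtrsim\sqrt{\vartheta_N}$ by Hölder's inequality. Thus $(\ln w_N)'\lesssim\chi$ and $\operatorname{err}(\hat{\boldsymbol w},\boldsymbol w)\lesssim d(\hat{\boldsymbol\beta},\boldsymbol\beta)$. The upper bounds follow from Theorem 7.

If $\beta_N\to\beta<1$, then by Lemma 10, $S/\sqrt N$ converges with all moments to $\mathcal N(0,1/(1-\beta))$. So $(\ln w_N)'(\beta_N)\to1/(2(1-\beta))$. Hence $(\ln w_N)'\gtrsim1$ near $\beta_0$. Each pair of parameters in the proof of Theorem 7 therefore has weights at distance $\gtrsim\varepsilon$ in the metric $\operatorname{err}$. Theorem 23 gives the lower bound. ∎

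## Appendix

We state the standard results used above.

**Theorem 20** (Lee and Yang [18]; Hou, Jiang, and Newman [13, Theorem 2]). Let $N\ge2$. For $\beta\ge0$, all zeros of the entire function $\widehat P_\beta$ are real. Its smallest positive zero $\theta_N(\beta)$ is strictly decreasing in $\beta\ge0$.

**Lemma 21** (Laplace's method with complex parameters). Let $\Omega=\Omega_N\to\infty$. Let $V_N(u,p)$ and $g_N(u,p)$ be holomorphic and converge uniformly to $V$ and $g$ near $(u_0,p_0)$, where $u_0\in\mathbb R$. Suppose that $\partial_uV=0$ and $\partial_u^2V>0$ at this point. For every small $r>0$, there is a neighbourhood of $p_0$ on which, for large $N$, $V_N(\cdot,p)$ has a unique critical point $u_N(p)$ near $u_0$. Uniformly on this neighbourhood,
$$\int_{u_0-r}^{u_0+r}g_Ne^{-\Omega V_N}\,\mathrm du=\sqrt{\frac{2\pi}{\Omega\,\partial_u^2V_N}}\;e^{-\Omega V_N}\,(g+o(1)),$$
where the right hand side is evaluated at $(u_N(p),p)$.

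*Proof.* The critical point exists by Rouché's theorem. Translate the segment of integration by $u_N(p)-u_0$. On the new segment, $\operatorname{Re}(V_N(u_N+t,p)-V_N(u_N,p))\ge ct^2$. On the two connecting pieces, the corresponding difference is at least $cr^2/2$ if the neighbourhood is small. Now substitute $t=s/\sqrt\Omega$ and use dominated convergence. ∎

**Theorem 22.**

1. (Descartes' rule [21, Part V, Chapter 1].) Counted with multiplicity, a non-zero real power series has at most as many positive zeros within its interval of convergence as its coefficients have sign changes.
2. (Ostrowski [20, Appendix A].) The roots of two monic polynomials $p,\tilde p$ of degree $L$ can be matched within distance $C\|p-\tilde p\|^{1/L}$, where $C$ depends only on $L$ and a bound on the coefficients. If all roots are real, they may be matched in increasing order.

**Theorem 23.**

1. (Dvoretzky-Kiefer-Wolfowitz inequality [19].) The empirical distribution $P_n$ of $n$ independent observations from a distribution $P$ on $\mathbb R$ satisfies $\mathbb P\{d_{\rm Kol}(P_n,P)>x\}\le2e^{-2nx^2}$.
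2. (Le Cam's method [22, Chapter 2].) If $n\|Q/P-1\|_{L^2(P)}^2\le1/2$, the total variation distance between $P^{\otimes n}$ and $Q^{\otimes n}$ is at most $1/2$. Consequently, in any metric, every estimator has under $P$ or under $Q$ an expected error of at least a quarter of the distance between the two parameters.
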